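# A direct proof of the global stability condition for the $SI^*V^*$ spreading model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give an elementary proof of the global stability theorem of Nowzari, Ogura, Preciado, and Pappas: if the matrix $\mathcal W_{xx}$ of the mean-field $SI^*V^*$ model is Hurwitz, then the set of disease-free states is globally asymptotically stable. We write down one explicit curve that tends to zero and check that the infection probabilities never cross it. Unlike the earlier proofs, the argument needs no Perron–Frobenius theory, Lyapunov function, invariance principle, or matrix exponential. When the disease-free equilibrium is unique, we also show that it is locally exponentially stable exactly when a second matrix $\mathcal Q_{xx}$ is Hurwitz. Finally, an example with two vigilant states and many infectious states disproves the conjecture that this local condition implies global stability.

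## I. Introduction

The $SI^*V^*$ model of [1] describes a disease spreading over a directed network whose nodes have any number of infectious and vigilant states. Its main stability result [1, Theorem IV.1] says that, in the mean-field approximation, the disease dies out from every initial condition if a certain Metzler matrix $\mathcal W_{xx}$ is Hurwitz. Every proof we know starts from the inequality $\dot{\mathbf x}\le\mathcal W_{xx}\mathbf x$ for the vector of infection probabilities. The real work is to pass from the eigenvalues of $\mathcal W_{xx}$ to the decay of $\mathbf x$, and this step is normally delegated to a general theorem.

In this paper we do that step by a single computation. The curve $\lambda\mapsto\lambda(\lambda\,\mathrm{Id}-\mathcal W_{xx})^{-1}\mathbf 1$ joins the all-ones vector to the origin. If it is traversed slowly enough, with a suitable scalar weight, it is a barrier for the infection.

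### Literature review

Global stability for network epidemics goes back to [2], and two kinds of proof are in use. The first constructs a Lyapunov function. The proof in [1] obtains a vector $v>0$ with $v^T\mathcal W_{xx}<0$ from the theory of Metzler matrices [3], and then applies LaSalle's principle to $v^T\mathbf x$. The work [4] uses a diagonal quadratic function for the SIS model, and [5] treats a general class of compartmental models.

The second kind, which is the shortest we know, is the comparison argument of [6]. It combines the nonnegativity of $e^{t\mathcal W_{xx}}$ with variation of constants to get $\mathbf x(t)\le e^{t\mathcal W_{xx}}\mathbf x(0)$. It then quotes the decay of the exponential of a Hurwitz matrix. That fact contains the linear case of the theorem, and it is usually proved through the Jordan or Schur form.

We borrow two classical ideas. One is the first-contact argument for strict differential inequalities [7]. The other is to follow a resolvent down from large values of its parameter, as in continuity proofs of inverse positivity [8]. Such proofs show that the resolvent stays positive, which yields the vector $v$, and a Lyapunov estimate must then follow. We instead let the parameter depend on time, so the two stages become one and $v$ is never needed. We have not seen the resulting barrier elsewhere.

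Local thresholds for compartmental models are treated in [9]. For the four-state G-SEIV model, the local condition is known to be global [10, Theorem 1.3.1]. Chains of stages are known to produce oscillations above the epidemic threshold [11], and our counterexample uses such a chain below it.

### Statement of contributions

Our main contribution is a direct proof of [1, Theorem IV.1], with no added assumptions and with an exponential bound. The earlier proofs are also short once the theorems they quote are granted. The simplification is that ours quotes none: it uses Cramer's rule and one-variable calculus, and its two paragraphs are the entire argument.

We add two results that the main proof does not depend on. First, assuming a unique disease-free equilibrium, we prove the local criterion [1, Theorem IV.2] for exponential stability. Its "only if" part, stated there for asymptotic stability, fails at the threshold. Second, we show that $\mathcal W_{xx}$ cannot in general be replaced by $\mathcal Q_{xx}$ in the global theorem, contrary to the conjecture in [1, Remark IV.3].

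### Organization

Section II fixes notation and Section III recalls the model. Section IV proves the global theorem and then the local one. Section V gives the counterexample, and Section VI concludes.

## II. Preliminaries

Inequalities between vectors or matrices, strict or not, hold in every entry. We write $\mathbf 1$ for the all-ones vector, $\mathrm{Id}$ for the identity, and $\|\cdot\|$ for the maximum norm. A square matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if its eigenvalues have negative real parts. The diagonal matrix of row sums of $A$ is $\deg(A)$, and $\mathcal L(A)=\deg(A)-A$ for square $A$.

## III. Model description

Node $i\in\{1,\dots,N\}$ is susceptible with probability $S_i$, in infectious state $k\le m$ with probability $I_i^k$, and in vigilant state $\ell\le n$ with probability $V_i^\ell$. All rates are nonnegative, and $\beta_{ij}^k=0$ unless $j$ is an in-neighbor of $i$. With $f_i=\sum_{j,k}\beta_{ij}^kI_j^k$, the mean-field model of [1] is

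$$
\begin{aligned}
\dot S_i&=\sum_\ell(\gamma_i^\ell V_i^\ell-\theta_i^\ell S_i)-S_if_i,\\
\dot I_i^k&=\mathbf 1_{k=1}S_if_i-I_i^k\sum_\ell\delta_i^{k\ell}+\sum_{k'}(\varepsilon_i^{k'k}I_i^{k'}-\varepsilon_i^{kk'}I_i^k),\\
\dot V_i^\ell&=\sum_k\delta_i^{k\ell}I_i^k+\theta_i^\ell S_i-\gamma_i^\ell V_i^\ell+\sum_{\ell'}(\mu_i^{\ell'\ell}V_i^{\ell'}-\mu_i^{\ell\ell'}V_i^\ell).
\end{aligned}\tag{1}
$$

As in [1], the state of each node is a probability vector at all times, and stability is understood within this state space.

Collect the $I_i^k$ in $\mathbf x$ and the $V_i^\ell$ in $\mathbf y$. Put $E_i=[\varepsilon_i^{kk'}]$ and $D_i=[\delta_i^{k\ell}]$, and let $T$ be block diagonal with blocks $-\mathcal L(E_i)^T-\deg(D_i)$. Let $B$ be the block matrix whose $(i,j)$ block has first row $[\beta_{ij}^1,\dots,\beta_{ij}^m]$ and zeros elsewhere. Then

$$
\dot{\mathbf x}=(T+\Sigma B)\mathbf x,\qquad \Sigma=\operatorname{diag}(S_1\mathrm{Id}_m,\dots,S_N\mathrm{Id}_m).
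$$

The Metzler matrix $\mathcal W_{xx}=T+B$ is the linear part of these dynamics, as defined in [1]. (The block formula printed there omits the transpose on $\mathcal L(E_i)$ that (1) requires.) Since $S_i\le1$ and $B\mathbf x\ge0$,

$$
\mathbf x\ge0,\qquad \dot{\mathbf x}\le\mathcal W_{xx}\mathbf x.\tag{2}
$$

The *disease-free states* are those with $\mathbf x=0$.

## IV. Stability analysis of $SI^*V^*$

**Theorem IV.1 (Global stability of the disease-free states).** *If $\mathcal W_{xx}$ is Hurwitz, there are $C,K>0$ such that every solution of (1) satisfies*

$$
\|\mathbf x(t)\|\le Ce^{-t/K}\|\mathbf x(0)\|,\qquad t\ge0.\tag{3}
$$

*In particular, the set of disease-free states is globally asymptotically stable.*

*Proof.* Write $W=\mathcal W_{xx}$. Since $W$ has no eigenvalue in $[0,\infty)$, the curve $u(\lambda)=\lambda(\lambda\,\mathrm{Id}-W)^{-1}\mathbf 1$ is smooth there. It satisfies $Wu=\lambda(u-\mathbf 1)$, $u(0)=0$, and $u(\lambda)\to\mathbf 1$ as $\lambda\to\infty$. Fix $\Lambda>0$ with $u(\Lambda)>0$, and then $K>0$ with $u'<K\mathbf 1$ on $[0,\Lambda]$. Set

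$$
\lambda=\Lambda e^{-t/K},\qquad b(t)=e^{-K\lambda}u(\lambda).
$$

Then $b(0)>0$, $b(t)\le K\lambda\mathbf 1$, and

$$
\dot b=\lambda e^{-K\lambda}(u-u'/K)>\lambda e^{-K\lambda}(u-\mathbf 1)=Wb .
$$

Take any $c>\|\mathbf x(0)\|/\min_ab_a(0)$. The gap $g=cb-\mathbf x$ is positive at $t=0$, and $\dot g>Wg$ by (2). At a first time when some entry $g_a$ vanishes, we would have both $\dot g_a\le0$ and $\dot g_a>\sum_{a'\ne a}W_{aa'}g_{a'}\ge0$. So there is no such time, and $0\le\mathbf x(t)<cb(t)\le cK\Lambda e^{-t/K}\mathbf 1$. This gives (3) with $C=K\Lambda/\min_ab_a(0)$. ∎

This completes the proof of the main theorem. Note that it used only (2). Hence (3) holds, with constants depending only on the matrix, for as long as $\mathbf x$ satisfies (2) with some Metzler Hurwitz matrix in place of $\mathcal W_{xx}$.

We turn to the supplementary results, where we use standard linear theory freely. Eliminating $S_i$ from (1) gives an affine equation $\dot{\mathbf y}=\mathcal W_{yx}\mathbf x+\mathcal W_{yy}\mathbf y+H_y$. The local analysis in [1] requires $\mathcal W_{yy}$ to be invertible, and we assume this from now on. The unique disease-free equilibrium is then $(0,\mathbf y^*)$, where $\mathbf y^*=-\mathcal W_{yy}^{-1}H_y$. Let $S_i^*$ and $\Sigma^*$ be the values of $S_i$ and $\Sigma$ there, and put $\mathcal Q_{xx}=T+\Sigma^*B$.

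**Theorem IV.2 (Stability of the disease-free equilibrium).** *Let $\mathcal W_{yy}$ be invertible. The equilibrium $(0,\mathbf y^*)$ is*

1. *globally exponentially stable if $\mathcal W_{xx}$ is Hurwitz;*
2. *locally exponentially stable if and only if $\mathcal Q_{xx}$ is Hurwitz;*
3. *unstable if $\mathcal Q_{xx}$ has an eigenvalue with positive real part.*

*Proof.* Let $z=(\mathbf x,\mathbf y-\mathbf y^*)$. The $i$th diagonal block of $\mathcal W_{yy}$ represents the transposed generator of the infection-free chain on $\{S,V^1,\dots,V^n\}$, restricted to vectors with sum zero. By Gershgorin's theorem, each of its eigenvalues is zero or has negative real part. Being invertible, $\mathcal W_{yy}$ is therefore Hurwitz. By variation of constants in the equation for $\mathbf y$, on any interval $[0,t]$ where (3) holds we also have

$$
\|z(t)\|\le C'e^{-\alpha t}\|z(0)\|,\tag{4}
$$

with $C',\alpha>0$ independent of the solution and of $t$. This proves 1.

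Suppose $\mathcal Q_{xx}$ is Hurwitz, and choose $\xi>0$ so that $\mathcal Q_{xx}+\xi B$ is still Hurwitz. As long as $S_i\le S_i^*+\xi$ for all $i$, we have (2) with this matrix, and hence (3) and (4). If $\|z(0)\|$ is small, (4) keeps $S_i\le S_i^*+\xi/2$. So (4) holds for all time.

Conversely, let $w$ be a left eigenvector of $\mathcal Q_{xx}$ whose eigenvalue has real part $s\ge0$. Let $p$ be the vector of moduli of the entries of $w$, and choose $d>0$ with $T+d\,\mathrm{Id}\ge0$. The triangle inequality gives the classical bound $p^T(\mathcal Q_{xx}+d\,\mathrm{Id})\ge(s+d)p^T$. There is a constant $\kappa$ with $S_i\ge(1-\kappa\|z\|)S_i^*$ for all $i$, so

$$
\dot{\mathbf x}+d\mathbf x\ge(1-\kappa\|z\|)(\mathcal Q_{xx}+d\,\mathrm{Id})\mathbf x .
$$

While $\kappa\|z\|\le1$, the function $J=p^T\mathbf x$ therefore satisfies $\dot J\ge\big(s-\kappa(s+d)\|z\|\big)J$. Start arbitrarily near the equilibrium with $\mathbf x(0)>0$, so that $J(0)>0$. If $z$ stayed small and decayed exponentially, $J$ would stay bounded away from zero, which is impossible. This completes 2. If $s>0$ and $z$ merely stayed small, $J$ would be unbounded, which proves 3. ∎

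**Remark IV.3 (The threshold case).** In statement 2, "exponentially" cannot be replaced by "asymptotically", which is the wording of [1, Theorem IV.2]. Take two mutually adjacent nodes with $m=n=1$, $\theta_i=0$, and $\beta_{12}=\beta_{21}=\delta_i=\gamma_i=1$. Then $\mathcal Q_{xx}=\left[\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right]$ is singular. However, $S_i\le1-I_i$ shows that $q=I_1^2+I_2^2$ satisfies

$$
\dot q\le-2(I_1-I_2)^2-2I_1I_2(I_1+I_2)\le-(I_1+I_2)q\le-q^{3/2}.
$$

Since $\dot V_i=I_i-V_i$, the equilibrium is globally asymptotically stable. •

## V. Non-exponential distributions and the global conjecture

It is conjectured in [1, Remark IV.3] that the disease-free equilibrium is globally stable whenever $\mathcal Q_{xx}$ is Hurwitz. This is true when $n=1$. In that case $\dot S_i\le\gamma_i(1-S_i)-\theta_iS_i$, so eventually $S_i\le S_i^*+\xi$, and the proof above applies from then on.

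The conjecture fails when $n=2$. The idea is that a nearly deterministic infectious period returns the victims of one outbreak to $S$ all at once, and they start the next outbreak before they can become vigilant.

**Proposition V.1 (The local condition is not global).** *There is an instance of (1) with $N=n=2$ and large $m$ such that every state leads to $S$, $\mathcal W_{yy}$ is invertible, $\mathcal Q_{xx}$ is Hurwitz, and some solution has $\mathbf x(t)\not\to0$.*

*Proof.* Let $L$ be a large integer, $m=L^3$, and $\gamma=L^{-1/2}$. Each node is the only in-neighbor of the other, and both have the following nonzero rates:

$$
\begin{gathered}
\varepsilon^{12}=1,\qquad \varepsilon^{k,k+1}=\delta^{m1}=\gamma^1=L^2\quad(2\le k<m),\\
\gamma^2=\gamma,\qquad\theta^2=99\gamma,\qquad\beta^1=40,\qquad\beta^k=L^{-2}\quad(2\le k\le m).
\end{gathered}
$$

The blocks of $\mathcal W_{yy}$ are triangular with diagonal $(-L^2,-100\gamma)$, and $S_i^*=1/100$. At both nodes put $v^1=1$ and $v^k=(m+1-k)/(2m)$ for $k\ge2$. The entries of $v^T\mathcal Q_{xx}$ are $-1+v^2+0.4$ and $-1/(2L)+1/(100L^2)$, and both are negative. Gershgorin's theorem, applied to the columns of $\operatorname{diag}(v)\mathcal Q_{xx}\operatorname{diag}(v)^{-1}$, shows that $\mathcal Q_{xx}$ is Hurwitz.

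Start both nodes in the same state, so that they agree forever. Write $I=I^1$, $U=V^2$, $Z=\sum_{k\ge2}I^k$, $Y=Z+V^1$, $r=L^2V^1$, and $f=40I+L^{-2}Z$. Then $S+I+Y+U=1$ and

$$
\dot S=r+\gamma U-(f+99\gamma)S,\quad \dot I=fS-I,\quad \dot Y=I-r,\quad \dot U=\gamma(99S-U).
$$

The mass $Y$ lies in a chain of $m$ stages of rate $L^2$, whose passage time has mean $L$ and variance $1/L$. By Chebyshev's inequality, this time lies in $(L-1,L+1)$ with probability at least $1-1/L$. Mass that is already in the chain leaves no later in distribution.

Let $\eta=10^{-4}$ and $\Omega=\{I=\eta,\ Y\le\eta,\ S\ge1/2\}$. We show that, for large $L$, every solution starting in $\Omega$ is in $\Omega$ again at some time $t\ge L$. Iterating this gives $I(t)\not\to0$.

Below, $o(1)$ refers to $L\to\infty$ and is uniform over $\Omega$ and over the times considered. Put

$$
\sigma=S(0),\quad F(t)=\int_0^tI,\quad t_*=2/\eta,\quad\tau=\sqrt{\log L},\quad t_0=L-1,\quad t_1=L+1+\tau.
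$$

For $t\le t_0$ we have $\int_0^tr\le Y(0)+F/L$. Since $F=Y-Y(0)+\int_0^tr\le1+F/L$, it follows that

$$
F\le2,\qquad\int_0^tr\le\eta+o(1),\qquad Y\ge F-o(1)\qquad(t\le t_0).\tag{5}
$$

*Step 1: the outbreak.* On $[0,t_*]$ we have $S\ge\sigma e^{-99\gamma t_*}e^{-\int_0^tf}$, so

$$
I+F=\eta+\int_0^tfS\ge\eta+\sigma(1-e^{-40F})-o(1).
$$

By concavity, $\sigma(1-e^{-40F})-F\ge-e^{-20}$ for $0\le F\le\sigma$. Thus $\dot F=I\ge\eta/2$ while $F\le\sigma$, and so $F(t_*)\ge\sigma\ge1/2$. Integrating $\dot S+\dot I\le\gamma+r-I$ now gives $S(t_*)\le2\eta+o(1)$.

*Step 2: the quiet period.* On $[t_*,t_0]$, the inequality $\dot S\le\gamma(1-100S)+r$ and (5) give $S\le1/100+\eta+o(1)\le1/80$. Hence $\dot I\le-I/2+L^{-2}$, and $I\le e^{-(t-t_*)/2}+2L^{-2}$. In particular,

$$
I(t_0)\le3L^{-2},\qquad F(t_0)-F(\tau)=o(1).
$$

On the same interval $Y\ge1/2-o(1)$, so $\dot U\le\gamma(99/2+o(1)-100U)$. Since $\gamma L\to\infty$, we get $U(t_0)\le0.495+o(1)$.

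*Step 3: some infection survives.* We have $\dot S+\dot U\ge-f(S+U)$ and $\int_0^{t_0}f\le81$. So $S+U\ge c_0:=e^{-81}/2$ on $[0,t_0]$. It follows that $\dot S\ge c_0\gamma-41S$, and hence $S\ge c_0\gamma/41$ there. Also,

$$
\int_{t_0-1}^{t_0}Z=\int_{t_0-1}^{t_0}(Y-L^{-2}r)\ge1/2-o(1).
$$

Integrating $\dot I\ge L^{-2}SZ-I$ over $[t_0-1,t_0]$ bounds $I(t_0)$ below by a constant times $L^{-5/2}$. So $I(t_0)\ge L^{-3}$ for large $L$.

*Step 4: the return.* We always have $-I\le\dot I\le40I+L^{-2}$, and $t_1-t_0=o(\log L)$. Therefore $L^{-4}\le I\le L^{-1}$ on $[t_0,t_1]$, and $F(t_1)-F(\tau)=o(1)$. Of the mass that was in the chain at time $0$ or entered it by time $\tau$, a fraction at most $1/L$ remains at $t_1$. Hence $Y(t_1)=o(1)$.

Since $\dot U\le99\gamma$, we have $U\le0.495+o(1)$ throughout $[t_1,t_1+\log L]$. On this interval, as long as $I\le\eta$ and $Y\le\eta$,

$$
S\ge0.505-2\eta-o(1)\ge\tfrac12,\qquad\dot I\ge19I,\qquad\dot Y\le\dot I/19 .
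$$

The last inequality keeps $Y\le o(1)+\eta/19<\eta$. The second forces $I$ to reach $\eta$ within the interval, because $I(t_1)\ge L^{-4}$. At that moment the solution is in $\Omega$. ∎

## VI. Conclusions

We have proved the global stability condition for the mean-field $SI^*V^*$ model with one explicit barrier, using the Hurwitz hypothesis only to invert $\lambda\,\mathrm{Id}-\mathcal W_{xx}$ for real $\lambda\ge0$. When the disease-free equilibrium is unique, the condition on $\mathcal Q_{xx}$ characterizes its local exponential stability. That condition gives global stability with one vigilant state, but not in general with two. Our counterexample has very many infectious states, and it would be interesting to know how few suffice.

## References

[1] C. Nowzari, M. Ogura, V. M. Preciado, and G. J. Pappas, "A general class of spreading processes with non-Markovian dynamics," arXiv:1509.03904, 2015.

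[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

[3] L. Farina and S. Rinaldi, *Positive Linear Systems*. Wiley-Interscience, 2000.

[4] A. Khanafer, T. Başar, and B. Gharesifard, "Stability of epidemic models over directed graphs: A positive systems approach," arXiv:1407.6076, 2014.

[5] J. C. Kamgang and G. Sallet, "Global asymptotic stability for the disease free equilibrium for epidemiological models," *Comptes Rendus Mathématique*, vol. 341, no. 7, pp. 433–438, 2005.

[6] C. Castillo-Chavez, Z. Feng, and W. Huang, "On the computation of $\mathcal R_0$ and its role on global stability," in *Mathematical Approaches for Emerging and Reemerging Infectious Diseases: An Introduction*, pp. 229–250, Springer, 2002.

[7] W. Walter, *Differential and Integral Inequalities*. Springer, 1970.

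[8] J. Schröder, *Operator Inequalities*. Academic Press, 1980.

[9] P. van den Driessche and J. Watmough, "Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission," *Mathematical Biosciences*, vol. 180, pp. 29–48, 2002.

[10] V. M. Preciado, M. Zargham, C. Enyioha, C. Nowzari, S. Han, M. Ogura, A. Jadbabaie, and G. Pappas, "Bio-inspired framework for allocation of protection resources in cyber-physical networks," arXiv:1503.03537, 2015.

[11] H. W. Hethcote, H. W. Stech, and P. van den Driessche, "Nonlinear oscillations in epidemic models," *SIAM Journal on Applied Mathematics*, vol. 40, no. 1, pp. 1–9, 1981.
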